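# Recovering Causal Graphs with Linear-Attention Transformers of Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with fixed weights can execute one update of a continuous causal-discovery solver in logarithmic depth, but the solver may return the wrong graph. The standard methods with recovery guarantees find the causal order one variable, or one layer, at a time. We show that this sequential search is unnecessary. Consider a linear structural equation model on $p$ variables with a well-conditioned covariance, edge weights of magnitude at least $\beta$, and noise variances that are equal or nondecreasing along a causal order. We construct a linear-attention transformer of depth polylogarithmic in $p/\beta$ and polynomial width that returns the true graph from $O(p^2/\beta^4)$ samples. The graph may be dense, deep and unfaithful, and its edges may be strong and of mixed sign. The construction rests on a deterministic parallel algorithm that minimizes the log-determinant of a principal submatrix, minus a linear term, for every well-conditioned matrix. The constants are large, so the result concerns the depth that causal discovery requires and does not give a practical estimator.

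## 1 Introduction

How deep must a transformer be to find a causal graph? Roy and Karmakar (2026) took the first step. They built a block of $O(\log p)$ linear-attention layers that performs one update of a NOTEARS-style solver exactly. They also showed that this does not settle the question. The number of updates is controlled only within a contractive stage, and a network that copies the solver copies its wrong answers.

One could compile a solver that is known to be correct. With equal noise variances, a variable of least variance is a source. One conditions on it, finds the next source, and repeats (Chen et al., 2019). Each round needs the result of the previous one, so a graph with a path through all its variables takes $p$ rounds. The computation resembles Gaussian elimination with pivoting, and it is natural to suspect that its depth must grow with the length of the longest causal chain.

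We prove that it need not. Under the usual eigenvalue condition, and with polynomially many samples, the true graph can be recovered in polylogarithmic depth (Theorem 3.1). In the language of parallel complexity, this form of causal discovery is in NC.

The algorithm works with averages of causal orders. Each order gives a vector of log residual variances, and the true order gives the shortest vector in their convex hull. Seen from a known average of orders, this hull is approximately a flow polytope, so one flow computation finds a much better point (Section 4). The difficulty is to write the new point as an average of orders again. Reordering creates new regression coefficients, and these depend on cancellations among exponentially many paths.

Two ideas overcome this. When dependence is weak, we reverse many edges at once by rotating a factor of the precision matrix. The rotation leaves an error that is small across every directed cut, and minimum-cut computations remove it geometrically (Section 5). When dependence is strong, we connect the model to weakly dependent ones by an analytic path of models on twice as many coordinates. Interpolation along the path shows that an order suited to the weak models is also suited to the original one (Section 6). Both arguments use spectral norms only, and neither sums absolute values over paths.

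Section 2 discusses earlier work and Section 3 states the main theorem. Sections 4–6 develop the algorithm, Section 7 turns its output into a graph, and Section 8 concludes. All proofs are in the appendices.

## 2 Related Work

**Transformers as parallel computers.** Looped transformers can run programs step by step (Giannou et al., 2023). Shallow transformers can also shortcut some sequential computations (Liu et al., 2023; Sanford et al., 2024). Roy and Karmakar (2026) determine the depth of one update of a solver in the style of Zheng et al. (2018). We keep their architecture and bound the depth of the whole task, from covariance to true graph.

**Recovery from residual variances.** Equal noise variances identify the graph (Peters and Bühlmann, 2014), as do nondecreasing ones (Park, 2020). Chang and Kim (2025) explain the latter by majorization of log residual variances, which is the population fact behind Section 7. The polynomial-time estimators of Ghoshal and Honorio (2018), Chen et al. (2019) and Gao et al. (2020) remove one variable or layer per round. Gao et al. (2022) find the optimal sample size under the eigenvalue condition used here. We know of no published algorithm of polynomial size and polylogarithmic depth for this class.

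**Parallel submodular minimization.** With only an evaluation oracle, polynomially many queries need $\widetilde\Omega(p^{1/3})$ rounds (Chakrabarty et al., 2021). Chakrabarty et al. (2023) reach error $\varepsilon$ times the range of the function in $\widetilde O(p^{1/3}\varepsilon^{-2/3})$ rounds. Our function can have range of order $p$, so this gives no saving over $p$ rounds. The closest method is that of Axiotis et al. (2021), who minimize sums of submodular functions of small support by repeated approximation with graph cuts. Our outermost loop is theirs. A log-determinant comes with no such sum, and Sections 5 and 6 supply what replaces it. Our flow problems are solved by the NC matching algorithm of Chatterjee et al. (2026).

## 3 The Recovery Problem

Let the rows of $X\in\mathbb R^{m\times p}$, $p\ge2$, be independent draws from

$$x_j=\sum_iW^\dagger_{ij}x_i+\epsilon_j,$$

with $W^\dagger$ acyclic. The noises are independent and centered, with variances $\sigma_j^2$. Each $\epsilon_j/\sigma_j$ has sub-Gaussian norm at most $\kappa$. For $M\ge2$ and $\beta\in(0,1]$ we assume:

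- **(A1)** The eigenvalues of $\Sigma^\dagger=\operatorname{Cov}(x)$ lie in $[1/M,M]$.
- **(A2)** The variances $\sigma_j^2$ are nondecreasing along some topological order $\pi^\dagger$. They need not be known.
- **(A3)** Every nonzero weight has magnitude at least $\beta$.

A transformer layer consists of residual linear heads $(ZU_Q)(ZU_K)^\top ZU_V$, followed by a residual feedforward map

$$\operatorname{ReLU}(ZU_1)U_2+[(ZG_1)\odot(ZG_2)]G_3 .$$

Token $i$ of the prompt holds the basis vector $e_i$, row $i$ of $\widehat\Sigma=X^\top X/m$, the constant $1$, and zero scratch coordinates. The readout is linear.

> **Theorem 3.1 (Causal recovery in polylogarithmic depth).** There is an absolute constant $c$ with the following property. For all $M,p,\beta$ there is a transformer with fixed weights, depth at most $C_M\log^c(p/\beta)$ and width at most $C_M(p/\beta)^c$, such that for every model satisfying (A1)–(A3) and every
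> $$m\ge C_{M,\kappa}\,p^2/\beta^4,$$
> its output is exactly the $0/1$ adjacency matrix of $W^\dagger$ with probability at least $1-4e^{-p}$. A deterministic parallel algorithm achieves the same guarantee, with these bounds on its time and number of processors.

Subscripts list everything a constant depends on. In particular, the exponent $c$ does not depend on $M$. Appendix E gives the proof.

## 4 How Orders Become Cuts

The algorithm builds auxiliary models with several coordinates per variable. Let $\Sigma$ therefore be an $n\times n$ covariance matrix whose coordinates are split into nonempty blocks indexed by $V=\{1,\dots,p\}$. Subscripts refer to blocks, and $T$ always means $V\setminus S$. Write $\Sigma\in\mathcal C(M)$ if its eigenvalues lie in $[1/M,M]$; here any $M>1$ is allowed. An unmarked matrix norm is the spectral norm.

Put $f(S)=\log\det\Sigma_{SS}$. For an order $\pi$, let $P_j$ be the set of predecessors of $j$, and define

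$$v_\pi(j)=f(P_j\cup\{j\})-f(P_j).$$

For single coordinates this is the log residual variance of $j$. For $z\in\mathbb R^V$, write $z(S)=\sum_{j\in S}z_j$ and call $g_z(S)=f(S)-z(S)$ its *slack*. Since $f$ is submodular, the convex hull of the $v_\pi$ is the base polytope (Edmonds, 1970)

$$\mathcal B(f)=\{z:\ g_z\ge0,\ g_z(V)=0\}.$$

Inequalities between set functions are meant for every $S$. For a distribution $\mu$ on orders, put $v_\mu=\mathbb E_{\pi\sim\mu}v_\pi$. We abbreviate the slacks of $v_\pi$ and $v_\mu$ to $g_\pi$ and $g_\mu$. A *list* is the uniform distribution on a multiset of orders.

For a tolerance $\varepsilon\in(0,1/2]$, call a deterministic algorithm *shallow* if it uses $C_M(n/\varepsilon)^{O(1)}$ processors and time $C_M\log^{O(1)}(n/\varepsilon)$, with absolute exponents.

> **Theorem 4.1 (Log-determinant minimization in parallel).** Given $\Sigma\in\mathcal C(M)$ and $b\in\mathbb R^V$ with $\|b\|_\infty\le n/\varepsilon$, a shallow algorithm computes
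>
> (a) a list $\mu$ such that $v_\mu$ is within Euclidean distance $\varepsilon$ of the projection of $b$ onto $\mathcal B(f)$;
>
> (b) a set that minimizes $\log\det\Sigma_{SS}-b(S)$ up to additive error $\varepsilon$.

**Two ways to measure slack.** A matrix $A$ is *$\pi$-triangular* if $A_{ij}=0$ whenever $j$ follows $i$. For any matrix $E$, put $|E|_S=\|E_{ST}\|_F$. Then $|E|_S^2$ is a directed cut of the graph with arc weights $\|E_{ij}\|_F^2$. Let $R^S=\Sigma_{TS}\Sigma_{SS}^{-1}$ be the regression of $T$ on $S$. Let $[R^S]_\pi$ keep the blocks $(k,i)$ in which $k$ precedes $i$, and set the others to zero.

**Lemma 4.2 (Slack is approximately a cut).** *Let $\Sigma\in\mathcal C(M)$, and let $A$ be $\pi$-triangular with $A^\top A=\Sigma^{-1}$. Then*

$$M^{-1}|A|_S^2\le g_\pi(S)\le M|A|_S^2,\qquad |A^{-1}|_S^2\le Mg_\pi(S),\tag{1}$$

$$M^{-2}\big\|[R^S]_\pi\big\|_F^2\le g_\pi(S)\le M^2\big\|[R^S]_\pi\big\|_F^2 .\tag{2}$$

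We write $A_\pi$ for the inverse of the Cholesky factor of $\Sigma$ in the order $\pi$. It is one such $A$.

**What remains to be computed.** By (1), a list $\mu$ gives a graph whose cuts approximate $g_\mu$. A flow in that graph leads to a better point $z\in\mathcal B(f)$. To continue from there we must solve the *decomposition problem*: given $z\in\mathcal B(f)$, find a list $\mu$ with $\|v_\mu-z\|_1\le\varepsilon$.

A weaker routine is enough. An *improvement step with constant $\Lambda$* takes $z\in\mathcal B(f)$, a list $\mu$ and a tolerance $\varepsilon$. It returns a distribution $\mu'$ with

$$g_{\mu'}\le\tfrac12g_\mu+\Lambda g_z+\varepsilon .\tag{3}$$

> **Lemma 4.3 (Improvement gives decomposition).** *Informal statement:* the decomposition problem reduces to $\Lambda$ times polylogarithmically many improvement steps, on lists of polynomial length.

Appendix B states this lemma in full and proves both lemmas.

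## 5 How Minimum Cuts Repair an Order

This section gives an improvement step when $\Sigma$ is close to the identity. We begin with a statement about graphs.

For nonnegative arc weights $u_{ij}$, $i\ne j$, put $\operatorname{cut}_u(S)=\sum_{i\in S,j\in T}u_{ij}$. Arc $(i,j)$ is *backward* for $\pi$ if $j$ follows $i$. Let $\operatorname{back}_\pi(u)$ be the total weight of backward arcs, and let $u^\pi$ be the graph obtained by reversing them.

Given an integer $w\ge1$ and a potential $\phi\in\mathbb Z^V$, we form a random order $\pi'$ from $\pi$. Draw $s$ uniformly from $\{0,\dots,w-1\}$, sort the variables by increasing $\lfloor(\phi_i+s)/w\rfloor$, and break ties by $\pi$.

**Lemma 5.1 (Reversing arcs while controlling every cut).** *Let $(\pi,u)$ be random, with total arc weight at most $U$, and let $a>0$. Suppose $d(V)=0$ and $d\le\mathbb E\operatorname{cut}_u$. One minimum-cut problem, with size and integer capacities polynomial in $p,w,U,1/a$, gives a potential $\phi$ such that*

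$$\mathbb E\operatorname{cut}_{u^{\pi'}}\le(1+1/w)\,\mathbb E\operatorname{cut}_u-d+a .\tag{4}$$

*If $d=0$, then also*

$$\mathbb E\operatorname{back}_{\pi'}(u)\le w\,\mathbb E\operatorname{back}_\pi(u)+a .\tag{5}$$

*The shift $s$ is independent of $(\pi,u)$.*

**Reversing edges of a Gaussian model.** Write $\Sigma^{-1}=(I+E)^\top(I+E)$, where $E$ may contain cycles. Let $\mathsf U_\pi(E)$ keep the backward blocks of $E$. Reversing them gives

$$E^\pi=E-\mathsf U_\pi(E)+\mathsf U_\pi(E)^\top .$$

The change is skew-symmetric, so to first order it is a rotation, and rotations preserve the model. For the new order $\pi'$ define

$$\Omega=E^{\pi'}-E,\qquad O=(I-\Omega/2)^{-1}(I+\Omega/2),\qquad O(I+E)=I+E^{\pi'}+D.\tag{6}$$

The remainder $D$ holds the new edges. It is small across each cut because of the product rule

$$|EF|_S\le\|E\|\,|F|_S+|E|_S\,\|F\|,\tag{7}$$

which follows from $(EF)_{ST}=E_{SS}F_{ST}+E_{ST}F_{TT}$. Some new edges point backward, so we apply Lemma 5.1 again with $d=0$. Inequality (5) makes the backward weight decay geometrically, while (4) keeps the cuts almost unchanged.

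> **Proposition 5.2 (Weak dependence).** There is an absolute constant $c_0$ such that, for every integer $\ell\ge c_0\log_2(n/\varepsilon)$, the decomposition problem on $\mathcal C(1+\ell^{-10})$ is solved deterministically with $2^{O(\ell)}$ processors in time $\ell^{O(1)}$.

Appendix C proves the lemma and the proposition.

## 6 Why Weak Dependence Is Enough

Now let $\Sigma\in\mathcal C(M)$ with $M\ge2$. Fix an order $\pi_0$ and put $A=A_{\pi_0}$. Give each block two copies of its coordinates, and define

$$J=\begin{pmatrix}0&-A^{-1}\\A&0\end{pmatrix},\qquad \mathcal A(t)=(1-t)I+tJ .\tag{8}$$

Let $f^{\pi_0,t}$ and $g^{\pi_0,t}_\pi$ be the log-determinant function and the slacks of the model with precision matrix $\mathcal A(t)^\top\mathcal A(t)$. At $t=1$, the original model is an independent component of this one.

For $0\le t\le1/(8\sqrt M)$ we have $\|\mathcal A(t)-I\|\le2t\sqrt M$, so the model lies in $\mathcal C(1+8t\sqrt M)\subseteq\mathcal C(2)$. Also $\mathcal A(t)$ is $\pi_0$-triangular, and (1) gives $g_{\pi_0}(S)/M\le|J|_S^2\le2Mg_{\pi_0}(S)$. A second use of (1) then gives

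$$\frac{t^2}{2M}\,g_{\pi_0}\le g^{\pi_0,t}_{\pi_0}\le4Mt^2\,g_{\pi_0}.\tag{9}$$

So the weak models reproduce the slack of $\pi_0$ up to scale. The central fact is that finitely many of them control the slack of every other order.

> **Lemma 6.1 (Weak models control the strong one).** There are $K$, $C$ and $\delta_0\in(0,1/(8K\sqrt M)]$, depending only on $M$, such that for all orders $\pi_0,\pi$ and all $0<\delta\le\delta_0$,
> $$g_\pi\le C\delta^{-2K}\sum_{k=1}^Kg_\pi^{\pi_0,k\delta}+\frac{g_{\pi_0}}{32M^2}.\tag{10}$$

The proof continues the regression matrix in (2) analytically in $t$. The identity $J^2=-I$ makes its leading part a rational function of degree two. As a result, the interpolation error is proportional to the current slack $g_{\pi_0}(S)$, and $K$ does not grow with the dimension.

The large factor in (10) costs only iterations. We repeatedly decompose a target for the weak models, evaluate the resulting orders in the strong model, and add the discrepancy to the target. This resembles a multiplier update with the anchoring of Halpern (1967). Inequality (10) keeps every target feasible.

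> **Proposition 6.2 (Arbitrary bounded dependence).** For every $M\ge2$, the decomposition problem on $\mathcal C(M)$ has a shallow algorithm.

Appendix D proves these two results and then Theorem 4.1.

## 7 When Averaged Regressions Recover the Graph

Return to single coordinates. For an order $\pi$, let column $j$ of $W^\pi$ be the coefficients from regressing variable $j$ on its predecessors. The estimator has three steps.

1. Apply Theorem 4.1(a) to the sample covariance with $b=0$, obtaining a list $\mu$.
2. Form $\widehat W=\mathbb E_{\pi\sim\mu}W^\pi$.
3. Keep the entries of magnitude greater than $\beta/2$.

No single order in the list has to be correct.

> **Proposition 7.1 (Accuracy of the averaged regression).** Assume (A1) and (A2), and let $f^\dagger(S)=\log\det\Sigma^\dagger_{SS}$. Suppose $\Sigma\in\mathcal C(4M)$ satisfies $|f-f^\dagger|\le a$ and $\|\Sigma-\Sigma^\dagger\|\le2Ma$. Let $v^*$ be the point of least Euclidean norm in $\mathcal B(f)$, and suppose $\|v_\mu-v^*\|_1\le a$. With regressions computed from $\Sigma$, every column of $\widehat W-W^\dagger$ has Euclidean norm at most $14M\sqrt a+8M^3a$.

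Appendix E proves this bound, shows that $m$ of order $p^2/a^2$ meets its hypotheses, and compiles the estimator into a transformer.

## 8 Discussion and Conclusion

Long causal chains do not force deep computation. For well-conditioned linear models with equal or nondecreasing noise variances, a fixed transformer of polylogarithmic depth finds the true graph. The underlying algorithm is deterministic and applies to every well-conditioned log-determinant function.

The result has clear limits. The interpolation in Lemma 6.1 makes $C_M$ very large, and the width is a polynomial of high degree. We give no useful bound for condition numbers that grow polynomially with $p$. Sequential estimators need far fewer samples on sparse graphs, and we do not claim that $p^2/\beta^4$ is optimal for shallow ones. The network is compiled from a circuit and uses attention only to collect its input. We report no experiments and make no claim that training finds these weights.

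---

# Supplementary Materials

## A Computational Conventions

**Basic bounds.** If $\Sigma\in\mathcal C(M)$, every marginal or conditional covariance also has its eigenvalues in $[1/M,M]$. Hence $\Delta=1+2n\log M$ bounds the $\ell_1$ diameter of $\mathcal B(f)$ and the slack of each of its points.

**Flows.** Chatterjee et al. (2026, Theorem 1.1) find a maximum-weight perfect matching in a bipartite graph with polynomially bounded weights in deterministic NC. This solves minimum-cost circulation with polynomially bounded integer data, by the usual reduction. Split the arcs into unit arcs and make a left and a right copy of each. Join left $e$ to right $e$ at cost zero, and to right $e'$ at the cost of $e$ whenever $e'$ starts where $e$ ends. Each perfect matching gives a $0/1$ circulation of the same cost, and every such circulation arises. Maximum flow is a special case, and a minimum cut follows by reachability.

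For the existence of the transformer alone, the randomized algorithm of Mulmuley et al. (1987) suffices, since its random bits can be fixed after amplification.

**Precision.** Determinants, inverses and Cholesky factors are computed in parallel from minors (Csanky, 1976). In the analysis, each real quantity has the exact value determined by the input and the earlier discrete choices. It is produced by a chain of $C_M\log^{O(1)}(n/\varepsilon)$ operations, each with a polynomial Lipschitz constant near its argument. Carrying $C_M\log^{O(1)}(n/\varepsilon)$ bits therefore gives it to any inverse-polynomial accuracy. The discrete choices come from flow problems with rounded data and from picking a nearly best candidate in a list. Each is analyzed below with an inverse-polynomial tolerance.

**Lemma A.1 (Short lists).** *A distribution on $N$ orders can be replaced by a list of $k=\lceil9p\Delta^2/\varepsilon^2\rceil$ orders, changing $v_\mu$ by at most $\varepsilon$ in $\ell_1$. The processor count is polynomial, and the time polylogarithmic, in $Nn\Delta/\varepsilon$.*

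*Proof.* Choose a polynomially bounded prime $q>k$ so large that rounding the probabilities to multiples of $1/q$ changes the mean by at most $\varepsilon/3$. Index the resulting list by $\mathbb F_q$. For uniform $a,b\in\mathbb F_q$, the entries at positions $a+bi$, $1\le i\le k$, are uniform and pairwise independent. Their average has expected squared $\ell_2$ error at most $\Delta^2/k$. So some pair $(a,b)$ has $\ell_1$ error at most $\varepsilon/3$. Test all pairs in parallel and keep one within $\varepsilon/3$ of the best. ∎

## B Slack and Decomposition

### B.1 Proof of Lemma 4.2

Put $\Theta=\Sigma^{-1}$. Let $\Pi=A_{:,T}\Theta_{TT}^{-1}A_{:,T}^\top$, the orthogonal projector onto the span of the columns $A_{:,T}$. Since $A_{TT}^\top A_{TT}=\Theta_{TT}-A_{ST}^\top A_{ST}$,

$$(\det A_{TT})^2=\det\Theta_{TT}\,\det(I-\Pi_{SS}).$$

Jacobi's identity gives $f(S)=\log\det\Theta_{TT}-\log\det\Theta$. By triangularity,

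$$f(S)=-\log\det(I-\Pi_{SS})-2\sum_{j\in S}\log|\det A_{jj}| .$$

The first term vanishes on prefixes of $\pi$, so $v_\pi(j)=-2\log|\det A_{jj}|$. Therefore

$$g_\pi(S)=-\log\det(I-\Pi_{SS})\ge\operatorname{tr}\Pi_{SS}\ge|A|_S^2/M .$$

Let $I_S,I_T$ be the coordinate projectors. The projectors $\Pi$ and $I_T$ have equal rank, so $\|(I-\Pi)I_T\|_F^2=\operatorname{tr}\Pi_{SS}$. Also $I_SA^{-1}\Pi=0$. Hence

$$|A^{-1}|_S^2=\|I_SA^{-1}(I-\Pi)I_T\|_F^2\le Mg_\pi(S).$$

For the remaining bounds let $y\sim N(0,\Sigma)$. The chain rule gives a sum of nonnegative terms,

$$g_\pi(S)=\sum_{i\in S}\Big[\log\det\operatorname{Cov}(y_i\mid y_{S\cap P_i})-\log\det\operatorname{Cov}(y_i\mid y_{P_i})\Big].\tag{11}$$

The vector $(Ay)_i$ is standard normal and independent of $y_{P_i}$. Thus $A_{ii}y_i$ has covariance $I$ given $y_{P_i}$, and covariance at most $I+MA_{iT}A_{iT}^\top$ given $y_{S\cap P_i}$. Term $i$ is therefore at most $M\|A_{iT}\|_F^2$. This completes (1).

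For (2), write $y_S=L\eta$, where $L$ is the Cholesky factor of $\Sigma_{SS}$ in the order $\pi$ and $\eta$ is standard normal. Then $\operatorname{Cov}(y_T,\eta)=R^SL$. Put

$$C_i=(R^SL)_{T\cap P_i,\,i},\qquad H_i=\operatorname{Cov}(y_{T\cap P_i}\mid y_{S\cap P_i}).$$

By symmetry of conditional mutual information, term $i$ of (11) equals $\log\det H_i-\log\det(H_i-C_iC_i^\top)$. Both matrices are conditional covariances. Integrating the derivative of $\log\det$ along the segment between them puts this term between $\|C_i\|_F^2/M$ and $M\|C_i\|_F^2$.

For $k\in T$, let $Q_k$ be the elements of $S$ that follow $k$. This is a suffix of $S$, so triangularity gives

$$\sum_{i\in S}\|C_i\|_F^2=\sum_{k\in T}\big\|R^S_{k,Q_k}L_{Q_kQ_k}\big\|_F^2 .$$

The inverse of $L_{Q_kQ_k}$ is the corresponding block of $L^{-1}$. Its squared singular values thus lie in $[1/M,M]$, and (2) follows. ∎

### B.2 Proof of Lemma 4.3

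**Lemma 4.3 (Improvement gives decomposition).** *Suppose improvement steps with constant $\Lambda\ge1$ are available on $\mathcal C(M)$, $M>1$. Put $Q=\Lambda nM^2/(\varepsilon(M-1))$. Decomposition on $\mathcal C(M)$ then takes $O(\Lambda\log^2Q)$ improvement steps and applications of Lemma A.1. Each step receives a matrix of size at most $2n$, a list of length $Q^{O(1)}$ and a tolerance $Q^{-O(1)}$.*

*Proof.* We first make the target an interior point. Let $\tau=\min\{\varepsilon/8,M-1\}$. Add one coordinate to each block, independent of the old ones, with joint covariance $I+(\tau/p)\mathbf 1\mathbf 1^\top$. This adds $\log(1+\tau|S|/p)$ to $f(S)$. Add $\log(1+\tau)/p$ to each entry of $z$.

The additions to $z$ and to any $v_\pi$ are nonnegative vectors with sum at most $\tau$. The modification thus changes the error of any list by at most $\varepsilon/4$. By strong concavity of the logarithm, now $g_z(S)\ge\eta:=\tau^2/(16p)$ for all $S\ne\emptyset,V$. Let $\Delta$ refer to the enlarged model.

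Put $\alpha=1/(3\Lambda)$, $\gamma=\alpha\varepsilon/(4\Delta)$ and $z_0=z$. Given $z_k\in\mathcal B(f)$, let $\tilde z_k=(1-\gamma)z_k+\gamma z$. Its slack is at least $\gamma\eta$ on all $S\ne\emptyset,V$.

Start from any order and alternate improvement steps for $\tilde z_k$ with Lemma A.1, both at tolerance $\gamma\eta/5$. After $O(\log Q)$ steps, (3) gives a list $\mu_k$ with $g_{\mu_k}\le2\Lambda g_{\tilde z_k}+\gamma\eta$. Both slacks vanish on $\emptyset$ and $V$, so $g_{\mu_k}\le3\Lambda g_{\tilde z_k}$ on every set. Hence

$$z_{k+1}=\frac{\tilde z_k-\alpha v_{\mu_k}}{1-\alpha}$$

lies in $\mathcal B(f)$. Unrolling this recursion gives

$$\Big\|z-\sum_{i<k}\alpha(1-\alpha)^iv_{\mu_i}-(1-\alpha)^kz_k\Big\|_1\le\frac{\gamma\Delta}{\alpha}=\frac\varepsilon4 .$$

For $k=O(\Lambda\log Q)$, replacing $z_k$ by an arbitrary $v_\pi$ costs at most $\varepsilon/4$. A last use of Lemma A.1 costs another $\varepsilon/4$. ∎

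## C The Weakly Dependent Case

### C.1 Proof of Lemma 5.1

Let $\operatorname{clip}$ truncate to $[0,1]$, and put

$$r_{ij}=\phi_j-\phi_i+w\,\mathbf 1\{j\text{ follows }i\text{ in }\pi\}.$$

Given $\pi$, arc $(i,j)$ is backward for $\pi'$ with probability $q_{ij}=\operatorname{clip}(r_{ij}/w)$.

On the integers define $\psi(r)=w^{-1}\sum_{k=0}^{w-1}(r-k)_+$. Then

$$\psi(r)-\psi(r-1)=\operatorname{clip}(r/w),\qquad \psi(r)\ge\max\{\operatorname{clip}(r/w),\,r_+-w\},\qquad\psi(0)=0,\quad\psi(w)\le w .$$

Choose $\phi\in\mathbb Z^V$ to minimize, within $a/2$, the energy

$$\mathcal E(\phi)=\mathbb E\sum_{i\ne j}u_{ij}\psi(r_{ij})+\langle d,\phi\rangle+\frac a{2p}\|\phi\|_1 .$$

**Computing the potential.** With $S_t=\{i:\phi_i\le t\}$, the hypothesis on $d$ gives

$$\mathbb E\sum_{i\ne j} u_{ij}(\phi_j-\phi_i)_++\langle d,\phi\rangle=\sum_{t\in\mathbb Z}\big[\mathbb E\operatorname{cut}_u(S_t)-d(S_t)\big]\ge0 .$$

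Thus $\mathcal E(\phi)\ge a\|\phi\|_1/(2p)-wU$, while $\mathcal E(0)\le wU$. A minimizer therefore exists and has $\|\phi\|_1\le4pwU/a$. The hypothesis also gives $\|d\|_\infty\le U$.

On this range we use the construction of Ishikawa (2003), with binary variables $y_{i,t}=\mathbf 1\{\phi_i\ge t\}$. The terms involving one $\phi_i$ are affine in these variables. The other terms are nonnegative multiples of

$$(\phi_j-\phi_i-k)_+=\sum_ty_{j,t+k}(1-y_{i,t}),\qquad k\in\mathbb Z .$$

Arcs of large capacity enforce $y_{i,t+1}\le y_{i,t}$. So $\mathcal E$ is a source–sink cut function up to a constant. Rounding its capacities to a sufficiently fine inverse-polynomial grid loses at most $a/2$.

**The two bounds.** Replace $\phi$ by $\phi-\mathbf 1_S$. This raises $r_{ij}$ by one on arcs leaving $S$ and lowers it by one on arcs entering $S$. The energy cannot fall by more than $a/2$, so

$$-\frac a2\le\mathbb E\sum_{i\in S,j\in T}u_{ij}\Big(q_{ij}+\frac1w\Big)-\mathbb E\sum_{i\in T,j\in S}u_{ij}q_{ij}-d(S)+\frac a2 .$$

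This rearranges to (4), because

$$\mathbb E\operatorname{cut}_{u^{\pi'}}(S)=\mathbb E\sum_{i\in S,j\in T}u_{ij}(1-q_{ij})+\mathbb E\sum_{i\in T,j\in S}u_{ij}q_{ij}.$$

If $d=0$, then $\mathbb E\sum u_{ij}q_{ij}\le\mathcal E(\phi)\le\mathcal E(0)+a\le w\,\mathbb E\operatorname{back}_\pi(u)+a$, which is (5). ∎

### C.2 Proof of Proposition 5.2

Let $\ell$ exceed a sufficiently large absolute constant, let $n\le2^\ell$, and let $\Sigma\in\mathcal C(1+\lambda)$ with $\lambda=\ell^{-10}$. We construct an improvement step with $\Lambda=24\ell$ and tolerance $2^{-\ell}$. All constants $C$ in this proof are absolute. Set

$$w=\ell^2,\qquad\omega=\ell^{-8},\qquad a=2^{-7\ell},\qquad \bar r=1+\lceil8\ell/\log_2\ell\rceil\le\ell .$$

**The procedure.** Call a matrix *one-way* if, for each $i\ne j$, at least one of its blocks $(i,j)$ and $(j,i)$ is zero. A state consists of an order $\pi$ and one-way matrices $E_1,E_2,\dots$, called *pieces*. Their sum $E$ satisfies $(I+E)^\top(I+E)=\Theta:=\Sigma^{-1}$. The graph of the state is

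$$u_{ij}=\sum_k\|(E_k)_{ij}\|_F^2\qquad(i\ne j).$$

Because the pieces are one-way, replacing each $E_k$ by $E_k^{\pi'}$ changes the graph exactly to $u^{\pi'}$.

We maintain a distribution of states. Initially $\pi\sim\mu$ and the only piece is $A_\pi-I$. Round $r=0,\dots,\bar r-1$ has three steps.

1. Apply Lemma 5.1 to obtain $\pi'$. Use $d=(z-v_\mu)/(1+\lambda)$ if $r=0$, and $d=0$ otherwise.
2. Compute $D$ from (6).
3. Replace $\pi$ by $\pi'$ and each $E_k$ by $E_k^{\pi'}$. Append the two pieces $\mathsf U_{\pi'}(D)$ and $D-\mathsf U_{\pi'}(D)$.

The matrix $O$ is orthogonal, so the result is again a state. It has at most $2\ell+1$ pieces. All shifts are enumerated in parallel, which multiplies the length of the list by $w^{\bar r}=2^{O(\ell)}$ in total. The output $\mu'$ is the law of the final order.

**Spectral norms stay small.** We use the classical logarithmic bound for triangular truncation (Kwapień and Pełczyński, 1970). Repeated halving writes the strictly triangular part of a matrix as a sum of at most $\ell$ matrices, each made of submatrices with disjoint rows and disjoint columns. Truncation therefore multiplies the norm by at most $\ell$, whether it is taken by blocks or by entries.

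Initially $E$ is the strictly lower part, plus half the diagonal, of

$$E+E^\top=\Theta-I-E^\top E .\tag{12}$$

So $\|E\|\le(\ell+1)(\lambda+\|E\|^2)$, which excludes the value $\|E\|=3\ell\lambda$. The same holds for every precision matrix on the segment from $I$ to $\Theta$. By continuity, $\|E\|<3\ell\lambda$ at the start.

We claim that in every round $\|E\|\le\omega$, $\|E^{\pi'}\|\le\omega/2$ and $\|D\|\le C\omega^2$. Suppose this holds in the earlier rounds; then $\|E\|\le\omega$ in the current one. The block diagonal of $E$ has changed only through earlier remainders, so its norm is at most $3\ell\lambda+C\ell\omega^2$. The off-diagonal part of $E^{\pi'}$ is a triangular truncation of (12), so its norm is at most $\ell(\lambda+\omega^2)$. Both bounds are $O(\ell^{-9})$. Hence $\|E^{\pi'}\|\le\omega/2$ and $\|\Omega\|\le2\omega$.

Now

$$O=I+2\sum_{k\ge1}(\Omega/2)^k,\qquad D=(O-I-\Omega)+(O-I)E .$$

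By (7), $|\Omega^k|_S\le k\|\Omega\|^{k-1}|\Omega|_S$. Summing the series gives

$$\|D\|\le C\omega^2,\qquad\|D\|_F\le C\omega\|\Omega\|_F,\qquad|D|_S\le C\omega\big(|E|_S+|E^{\pi'}|_S\big).\tag{13}$$

This closes the induction. It also shows that every graph has total weight at most $n$.

**Cuts stay small.** At the start of round $r$, put $c_r=\mathbb E\operatorname{cut}_u$ and $e_r=\mathbb E\operatorname{back}_\pi(u)$. Let $c_r'=\mathbb E\operatorname{cut}_{u^{\pi'}}$. Apply Cauchy–Schwarz over the pieces in (13), and note that $\|\Omega\|_F^2=2\|\mathsf U_{\pi'}(E)\|_F^2$. After the round, only the piece $\mathsf U_{\pi'}(D)$ has backward arcs. Since $C\ell\omega^2\le\ell^{-3}$,

$$c_{r+1}\le c_r'+\ell^{-3}(c_r+c_r'),\qquad e_{r+1}\le\ell^{-3}\,\mathbb E\operatorname{back}_{\pi'}(u).\tag{14}$$

By (1), $g_\mu/(1+\lambda)\le c_0\le(1+\lambda)g_\mu$. The first demand is $d=(g_\mu-g_z)/(1+\lambda)\le c_0$, so Lemma 5.1 applies. From (4) and (14),

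$$c_0'\le2\ell^{-2}g_\mu+g_z+a,\qquad c_1\le3\ell^{-2}g_\mu+2g_z+2a,\qquad e_1\le n .$$

For $r\ge1$, inequalities (4), (5) and (14) give

$$c_{r+1}\le(1+2\ell^{-2})c_r+2a,\qquad e_{r+1}\le e_r/\ell+a .$$

Consequently

$$c_{\bar r}\le6\ell^{-2}g_\mu+4g_z+4\ell a,\qquad e_{\bar r}\le3a .\tag{15}$$

**Returning to a triangular factor.** In a final state put $Y=\mathsf U_\pi(E)$, so that $\mathbb E\|Y\|_F^2=e_{\bar r}$. The matrix $\widetilde A=I+E-Y$ is $\pi$-triangular. The model with precision $\widetilde A^\top\widetilde A$ lies in $\mathcal C(2)$, and by (1) its slack for $\pi$ is at most

$$2|E|_S^2\le(4\ell+2)\operatorname{cut}_u(S).$$

Its precision matrix differs from $\Theta$ by at most $3\|Y\|$ in norm. Each value of $f$ thus changes by at most $Cn\|Y\|$. A slack is a signed sum of at most $2p+1$ such values. Taking expectations and using (15),

$$g_{\mu'}\le(4\ell+2)c_{\bar r}+Cn^2\sqrt{e_{\bar r}}\le\tfrac12g_\mu+24\ell\,g_z+2^{-\ell}.$$

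This is the required improvement step. In Lemma 4.3 we have $Q=O(\ell^{11}n/\varepsilon)$. For a large enough $c_0$, every requested tolerance is at least $2^{-\ell}$ and every matrix has size at most $2^\ell$. The proposition follows. ∎

## D The General Case

### D.1 Proof of Lemma 6.1

All constants here depend only on $M$. Fix $\pi_0$, $\pi$ and $S\ne\emptyset,V$.

**A complex neighbourhood.** For complex $t$ put $\Theta(t)=\mathcal A(t)^\top\mathcal A(t)$, with the plain transpose. Since $J^2=-I$, the inverse of $\mathcal A(t)$ is

$$\mathcal L(t)=\frac{(1-t)I-tJ}{q(t)},\qquad q(t)=(1-t)^2+t^2 .$$

We have $\|J\|\le\sqrt M$. For $t\in[0,1]$ this gives $\|\mathcal L(t)\|\le2\sqrt M$, and so $\Theta(t)_{TT}\succeq I/(4M)$. Hence there is $r=r(M)>0$ such that, on the convex domain

$$\mathcal D=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<r\},$$

we have $|q|\ge1/4$ and $\|\Theta_{TT}^{-1}\|\le8M$. The norms of $\mathcal A$, $\mathcal L$ and $\Theta$ are also bounded there by a constant.

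Define the holomorphic matrix functions

$$F(t)=-\big[\Theta_{TT}^{-1}\Theta_{TS}\big]_\pi,\qquad G(t)=-\big[\mathcal L_{TT}\mathcal A_{TS}\big]_\pi .$$

For real $t$, $F(t)$ is the matrix in (2) for the model at parameter $t$.

**Two values control the whole function.** Take the $(T,T)$ block of $\Theta\mathcal L=\mathcal A^\top$ and multiply it on the right by $\mathcal A_{TS}$. Comparing with $\Theta_{TS}=(\mathcal A_{TT})^\top\mathcal A_{TS}+(\mathcal A_{ST})^\top\mathcal A_{SS}$ gives

$$\Theta_{TS}=\Theta_{TT}\mathcal L_{TT}\mathcal A_{TS}+(\mathcal A_{ST})^\top\mathcal A_{SS}+\Theta_{TS}\mathcal L_{ST}\mathcal A_{TS}.$$

Both $\mathcal A_{ST}$ and $\mathcal L_{ST}$ are bounded scalar multiples of $J_{ST}$. Therefore $\|F-G\|_F\le C|J|_S$ on $\mathcal D$.

The formula for $\mathcal L$ shows that $G(t)=\big(t(1-t)Y_1+t^2Y_2\big)/q(t)$ for fixed matrices $Y_1,Y_2$. These satisfy $G(1)=Y_2$ and $G(1/2)=(Y_1+Y_2)/2$. With $\nu=\|F(1/2)\|_F+\|F(1)\|_F$, we conclude that

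$$\sup_{\mathcal D}\|F\|_F\le C_1\big(\nu+|J|_S\big).\tag{16}$$

**Small parameters control the two values.** Let $\chi$ map $\mathcal D$ conformally onto the unit disc, with $\chi(0)=0$. Put $\rho=\max\{|\chi(1/2)|,|\chi(1)|\}<1$. Given $K$, choose $\delta_0$ so small that for all $\delta\le\delta_0$ the nodes $\chi(k\delta)$, $1\le k\le K$, have modulus at most $(1-\rho)/4$ and mutual distances at least $|\chi'(0)|\delta/2$.

Interpolate $F\circ\chi^{-1}$ at these nodes by a polynomial of degree less than $K$. On the disc, Lagrange's formula bounds this polynomial by a constant times $\delta^{-K}\sum_k\|F(k\delta)\|_F$. Hermite's formula gives the remainder at a point $x$ as

$$\frac1{2\pi i}\oint\ \prod_{k=1}^K\frac{x-\chi(k\delta)}{\zeta-\chi(k\delta)}\cdot\frac{F(\chi^{-1}(\zeta))}{\zeta-x}\,d\zeta .$$

Take $|x|\le\rho$ and let the contour approach the unit circle. In the limit, each factor of the product has modulus at most $\vartheta=(1+3\rho)/(3+\rho)<1$. Thus

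$$\nu\le C_2\delta^{-K}\sum_k\|F(k\delta)\|_F+\frac{2\vartheta^K}{1-\rho}\sup_{\mathcal D}\|F\|_F .$$

The constant $C_1$ does not depend on $K$. Choose $K$ so that $2C_1\vartheta^K/(1-\rho)\le1/(32M^3)$. Substituting (16) and absorbing the term in $\nu$,

$$\nu\le2C_2\delta^{-K}\sum_k\|F(k\delta)\|_F+\frac{|J|_S}{16M^3}.$$

The matrix $\Theta(1)$ is a direct sum with first summand $A^\top A=\Sigma^{-1}$. So (2) gives $g_\pi(S)\le M^2\nu^2$. For the weak models, (2) gives $\|F(k\delta)\|_F^2\le4g_\pi^{\pi_0,k\delta}(S)$. Squaring the last display and using $|J|_S^2\le2Mg_{\pi_0}(S)$ proves (10). ∎

### D.2 Proof of Proposition 6.2

We construct an improvement step with $\Lambda=1$. Let $z\in\mathcal B(f)$, let $\mu$ be a list of length $N$, and fix $\delta\le\delta_0$. Put $\tau=\sum_{k=1}^K(k\delta)^2$ and

$$h=\frac1{16M\tau}\,\mathbb E_{\pi_0\sim\mu}\sum_{k=1}^Kf^{\pi_0,k\delta}.$$

Up to the factor $1/(16M\tau N)$, this is the log-determinant function of a direct sum of $NK$ models. The sum has dimension $2nNK$ and lies in $\mathcal C(1+8K\delta\sqrt M)$. Write $v^h$ and $g^h$ for the vectors and slacks of $h$.

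For each summand of $h$, take the vector of its own order $\pi_0$. Add these vectors, with the same weights, to obtain $z_0\in\mathcal B(h)$. By (9),

$$\frac{g_\mu}{32M^2}\le g^h_{z_0}\le\frac{g_\mu}4 .\tag{17}$$

Put $\Gamma=\lceil16CM\tau\delta^{-2K}\rceil$. Averaging (10) over $\pi_0\sim\mu$ gives, for every distribution $\nu$ on orders,

$$g_\nu\le\Gamma g^h_\nu+g^h_{z_0}.\tag{18}$$

For $k=0,\dots,\Gamma-1$, decompose $z_k$ in $\mathcal B(h)$, obtaining a list $\nu_k$ with $\|v^h_{\nu_k}-z_k\|_1\le\varepsilon/\Gamma$. Then set

$$z_{k+1}=\frac{\Gamma v^h_{\nu_k}+z_0+z-v_{\nu_k}}{\Gamma+1}.$$

In terms of slacks, this reads

$$(\Gamma+1)\,g^h_{z_{k+1}}=\Gamma g^h_{\nu_k}+g^h_{z_0}-g_{\nu_k}+g_z .\tag{19}$$

The right side is nonnegative by (18) and vanishes on $V$. So $z_{k+1}\in\mathcal B(h)$ and the next call is valid.

Since $g^h_{\nu_k}\le g^h_{z_k}+\varepsilon/\Gamma$, equation (19) also gives

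$$g_{\nu_k}\le\Gamma\big(g^h_{z_k}-g^h_{z_{k+1}}\big)+g^h_{z_0}+g_z+\varepsilon .$$

Let $\mu'$ be the average of the $\Gamma$ distributions $\nu_k$. The first term telescopes, and (17) yields

$$g_{\mu'}\le2g^h_{z_0}+g_z+\varepsilon\le\tfrac12g_\mu+g_z+\varepsilon .$$

We use this reduction twice.

*First take $M=2$.* Then $K$, $C$ and $\delta_0$ are absolute. Choose $\ell=\lceil c_1\log_2(nN/\varepsilon)\rceil$ and $\delta=\ell^{-10}/(12K)$. The direct sum lies in $\mathcal C(1+\ell^{-10})$, and $\Gamma=\ell^{O(1)}$. After undoing the scaling of $h$, tolerance $\varepsilon\ell^{-O(1)}$ suffices. For a large absolute $c_1$, Proposition 5.2 applies. Lemma 4.3 then gives a shallow decomposition algorithm on $\mathcal C(2)$.

*Now take any $M$.* Choose $\delta=\delta_0$. The direct sum lies in $\mathcal C(2)$, and $\Gamma$ depends only on $M$. The algorithm just obtained, together with Lemma 4.3, gives a shallow algorithm on $\mathcal C(M)$. The number of nested reductions is fixed, so all exponents are absolute. ∎

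### D.3 Proof of Theorem 4.1

We may assume $M\ge2$.

**Part (a).** We follow the outer loop of Axiotis et al. (2021). Let $\Phi(z)=\|z-b\|_2^2$, and let $z^*$ minimize it over $\mathcal B(f)$. Given a list $\mu$, put

$$u_{ij}=M^{-1}\,\mathbb E_{\pi\sim\mu}\|(A_\pi)_{ij}\|_F^2 .$$

By (1), $\operatorname{cut}_u\le g_\mu\le M^2\operatorname{cut}_u$.

By the max-flow min-cut theorem, the net outflow vectors of flows with capacities $u$ are exactly the vectors $d$ with $d(V)=0$ and $d\le\operatorname{cut}_u$. Each gives a point $v_\mu+d\in\mathcal B(f)$. One of them is $d=(z^*-v_\mu)/M^2$. By convexity, the best $d$ satisfies

$$\Phi(v_\mu+d)-\Phi(z^*)\le(1-M^{-2})\big(\Phi(v_\mu)-\Phi(z^*)\big).$$

To approximate it, round the capacities down to multiples of a small $\xi$. Represent each convex term of $\Phi$ by parallel arcs of capacity $\xi$ between its vertex and a root, with costs equal to its increments rounded to multiples of $\xi^2$. A minimum-cost circulation gives an exactly feasible $d$ whose value is optimal up to $\xi$ times a polynomial in $nM/\varepsilon$.

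Decompose $v_\mu+d$ by Proposition 6.2 and repeat, starting from an arbitrary order. With sufficiently small inverse-polynomial tolerances, $O(M^2\log(nM/\varepsilon))$ iterations give

$$\|v_\mu-z^*\|_2^2\le\Phi(v_\mu)-\Phi(z^*)\le\varepsilon^2 .$$

**Part (b).** The vector $y^*=z^*-b$ is the least-norm point in the base polytope of $f-b$. We use the theorem of Fujishige (1980) that its level sets are tight:

$$y^*(U)=f(U)-b(U)\quad\text{for every }U=\{j:y^*_j\le t\}.\tag{20}$$

Run part (a) with tolerance $\xi=\varepsilon/(6p^2)$. One of the intervals $(3k\xi,3(k+1)\xi]$, $0\le k\le p$, contains no entry of $y^*$. The set $U=\{j:y_j^*\le3k\xi\}$ is then a prefix when $v_\mu-b$ is sorted. By (20),

$$f(U)-b(U)\le\sum_j\min\{y_j^*,0\}+3p^2\xi\le\min_S\big(f(S)-b(S)\big)+\varepsilon/2 .$$

Evaluate all prefixes in parallel and return one within $\varepsilon/2$ of the best. ∎

## E Recovery and the Transformer

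### E.1 Proof of Proposition 7.1

**True prefixes have small slack.** The vector of $\pi^\dagger$ for $f^\dagger$ is $v^\dagger=(\log\sigma_j^2)_j$. Let $S$ be a nonempty prefix of $\pi^\dagger$, and put $t=\max_{j\in S}v_j^\dagger$. By (A2), $S$ maximizes $t|U|-v^\dagger(U)$ over all sets $U$.

Take $U=\{j:v_j^*\le t\}$. Using (20) with $b=0$, and then $f\ge f^\dagger-a\ge v^\dagger-a$,

$$t|S|-v^*(S)\le t|U|-v^*(U)=t|U|-f(U)\le t|U|-v^\dagger(U)+a\le t|S|-f^\dagger(S)+a .$$

Thus $f(S)-v^*(S)\le2a$ and $g_\mu(S)\le3a$. The empty prefix has zero slack.

**Small slack gives accurate coefficients.** Fix $j$. Let $S$ be its predecessors in $\pi^\dagger$, let $S'=S\cup\{j\}$, and let $P$ be its predecessors in an order $\pi$. Write $\theta(Q)$ for the coefficient vector, and $s(Q)$ for the residual variance, when $j$ is regressed on $Q$ under $\Sigma$.

Term $j$ of (11) for the set $S'$ gives the first inequality below. Subtracting the identity $g_\pi(S')-g_\pi(S)=\log(s(S)/s(P))$ gives the second:

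$$\log\frac{s(S\cap P)}{s(P)}\le g_\pi(S'),\qquad\log\frac{s(S\cap P)}{s(S)}\le g_\pi(S).$$

For $Q\subseteq Q'$, orthogonality of regression residuals gives

$$\|\theta(Q)-\theta(Q')\|_2^2\le4M\big(s(Q)-s(Q')\big)\le16M^2\log\frac{s(Q)}{s(Q')}.$$

Hence $\|\theta(P)-\theta(S)\|_2^2\le32M^2\big(g_\pi(S)+g_\pi(S')\big)$. By Jensen's inequality,

$$\|\widehat W_{:,j}-\theta(S)\|_2\le\sqrt{192M^2a}\le14M\sqrt a .$$

Finally, the population regression of $j$ on $S$ is $W^\dagger_{:,j}$. On $S$, therefore,

$$\theta(S)-W^\dagger_{:,j}=\Sigma_{SS}^{-1}\big[(\Sigma-\Sigma^\dagger)(e_j-W^\dagger_{:,j})\big]_S,$$

and both vectors vanish elsewhere. Since $\|e_j-W^\dagger_{:,j}\|_2^2\le M\sigma_j^2\le M^2$, this difference has norm at most $8M^3a$. ∎

### E.2 Proof of Theorem 3.1

Put $a=\beta^2/(2^{14}M^3)$, so that the bound in Proposition 7.1 is below $\beta/4$.

**Sampling error.** Write $x=L\xi$, where $\xi_j=\epsilon_j/\sigma_j$. Then $\Sigma^\dagger=LL^\top$ and $\widehat\Sigma=LHL^\top$, where $H$ is the empirical second-moment matrix of $\xi$. For each $S$,

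$$\log\det\widehat\Sigma_{SS}-f^\dagger(S)=\log\det(Q_S^\top HQ_S),\qquad Q_S=L_{S,:}^\top(\Sigma^\dagger_{SS})^{-1/2}.$$

The matrix $Q_S$ has orthonormal columns. If $\|H-I\|\le1/2$, this log-determinant differs from $\operatorname{tr}\big(Q_SQ_S^\top(H-I)\big)$ by at most $p\|H-I\|^2$.

We use two standard bounds (Vershynin, 2018, Theorems 4.6.1 and 6.2.1). For $m\ge p$, we have $\|H-I\|\le C_\kappa\sqrt{p/m}$ with probability at least $1-2e^{-p}$. The Hanson–Wright inequality, applied to the $mp$ independent noise entries, bounds the probability that the trace exceeds $t$ in magnitude by

$$2\exp\big(-c_\kappa m\min\{t^2/p,\,t\}\big).$$

Take $t=C_\kappa p/\sqrt m$ and a union bound over the $2^p$ sets. For $m\ge C'_\kappa p^2/a^2$, with probability at least $1-4e^{-p}$, every log-determinant error is at most $a/2$ and $\|H-I\|\le a$.

On this event $\widehat\Sigma\in\mathcal C(2M)$. Moreover, every symmetric $\Sigma$ that is entrywise within $\zeta=a/(8Mp^2)$ of $\widehat\Sigma$ meets the hypotheses of Proposition 7.1. Run Theorem 4.1(a) on any such $\Sigma$ with $b=0$ and tolerance $a/p$. Compute the regressions for the listed orders in parallel, average them to accuracy $\beta/8$, and threshold at $\beta/2$. By (A3), the output is the true graph. This proves the claim about parallel algorithms.

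**Compiling the algorithm.** The algorithm unrolls into a Boolean circuit of polynomial size and polylogarithmic depth. Its input entries may be taken from the grid $(\zeta/2)\mathbb Z\cap[-3M,3M]$. This grid has polynomial size, so we encode the entries in unary.

A bilinear sublayer writes $e_i\otimes\widehat\Sigma_{i,:}$ into the scratch coordinates of token $i$. One head, whose query and key read the constant $1$, sums these vectors. Every token then holds all of $\widehat\Sigma$.

A continuous network cannot round every real number exactly. We therefore use several shifted grids and take a majority, in the spirit of Lu et al. (2021). Let $N=2p^2+1$ and $\eta=\zeta/(2N)$. For each shift $s\in\{0,\dots,N-1\}$, each entry $y$ on or above the diagonal, and each grid point $t$, two ReLUs compute

$$\operatorname{clip}\big((y-t-s\eta)/\eta\big).$$

This value is $0$ or $1$ unless $y\in(t+s\eta,\,t+(s+1)\eta)$. These intervals are disjoint, so each entry spoils at most one shift. At least $p^2+1$ shifts thus give an exact unary encoding of a symmetric matrix within $\zeta$ of $\widehat\Sigma$.

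Run one copy of the circuit for each shift. Each level of gates uses one feedforward sublayer and writes to fresh coordinates, with $1-y$ for NOT and $\operatorname{ReLU}(y+y'-1)$ for AND. These maps are exact on bits and preserve $[0,1]$ in the spoiled copies.

For each candidate edge, let $Y$ be the sum of the $N$ outputs. Then $Y\ge p^2+1$ for a true edge and $Y\le p^2$ otherwise. So

$$\operatorname{ReLU}(Y-p^2)-\operatorname{ReLU}(Y-p^2-1)$$

is exactly the adjacency entry. The weights depend only on $M$, $p$ and $\beta$, and the depth and width have the stated orders. ∎

## References

Axiotis, K., Karczmarz, A., Mukherjee, A., Sankowski, P., and Vladu, A. (2021). Decomposable submodular function minimization via maximum flow. *ICML*. arXiv:2103.03868.

Chakrabarty, D., Chen, Y., and Khanna, S. (2021). A polynomial lower bound on the number of rounds for parallel submodular function minimization. *FOCS*.

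Chakrabarty, D., Graur, A., Jiang, H., and Sidford, A. (2023). Parallel submodular function minimization. arXiv:2309.04643.

Chang, H. and Kim, J. (2025). Identifiability of the minimum-trace directed acyclic graph and hill climbing algorithms without strict local optima under weakly increasing error variances. arXiv:2508.05706.

Chatterjee, A., Ghosh, S., Gurjar, R., Raj, R., and Thierauf, T. (2026). Bipartite matching is in NC. *ECCC*, TR26-100.

Chen, W., Drton, M., and Wang, Y. S. (2019). On causal discovery with an equal-variance assumption. *Biometrika*, 106:973–980.

Csanky, L. (1976). Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 5:618–623.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 69–87.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5:186–196.

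Gao, M., Ding, Y., and Aragam, B. (2020). A polynomial-time algorithm for learning nonparametric causal graphs. *NeurIPS*.

Gao, M., Tai, W. M., and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. *AISTATS*. arXiv:2201.10548.

Ghoshal, A. and Honorio, J. (2018). Learning linear structural equation models in polynomial time and sample complexity. *AISTATS*.

Giannou, A., Rajput, S., Sohn, J., Lee, K., Lee, J. D., and Papailiopoulos, D. (2023). Looped transformers as programmable computers. arXiv:2301.13196.

Halpern, B. (1967). Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.*, 73:957–961.

Ishikawa, H. (2003). Exact optimization for Markov random fields with convex priors. *IEEE Trans. Pattern Anal. Mach. Intell.*, 25:1333–1336.

Kwapień, S. and Pełczyński, A. (1970). The main triangle projection in matrix spaces and its applications. *Studia Math.*, 34.

Liu, B., Ash, J. T., Goel, S., Krishnamurthy, A., and Zhang, C. (2023). Transformers learn shortcuts to automata. *ICLR*.

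Lu, J., Shen, Z., Yang, H., and Zhang, S. (2021). Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 53:5465–5506.

Mulmuley, K., Vazirani, U. V., and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica*, 7:105–113.

Park, G. (2020). Identifiability of additive noise models using conditional variances. *J. Mach. Learn. Res.*, 21.

Peters, J. and Bühlmann, P. (2014). Identifiability of Gaussian structural equation models with equal error variances. *Biometrika*, 101:219–228.

Roy, A. and Karmakar, S. (2026). Executing causal structure learning with linear-attention transformers. arXiv:2610.10395.

Sanford, C., Hsu, D., and Telgarsky, M. (2024). Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Zheng, X., Aragam, B., Ravikumar, P., and Xing, E. P. (2018). DAGs with NO TEARS: Continuous optimization for structure learning. *NeurIPS*.
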